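# The Price of Hidden Variances in Non-stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heteroscedastic linear bandits whose parameter drifts by at most $B$ over $K$ rounds, and ask what it is worth to observe the noise variances. Without drift, it is known to be worth at most logarithmic factors. We show that drift changes the answer. For every list of noise levels $s_1,\dots,s_K$, presented in an unknown order and never revealed, the minimax dynamic regret in any fixed dimension $d\ge2$ is, up to logarithms,
$$\sqrt{BK}+\inf_{0<\tau\le1}\Big\{\sum_k\min\{\tau,s_k^2/\tau\}+\Big(\frac B\tau\sum_ks_k^2\Big)^{1/2}\Big\}.$$
We also obtain the sharp dependence on $d$ whenever the noise term exceeds $2d\sqrt{BK}$. Consequently, for $K\ge d^3B$, the largest factor by which hiding the variances can increase the regret is $\tilde\Theta((dK/B)^{1/12})$. The cause is skewness: for symmetric noise, hiding the variances costs only logarithmic factors.

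## 1 Introduction

In a non-stationary linear bandit, the mean reward of an arm is its inner product with a drifting parameter, and the learner competes with the best arm of each round. Wang et al. (2024) showed that small noise helps in this problem. They bound the dynamic regret in terms of the variation budget $B$ and the total variance $V$, using one algorithm when the per-round variances are observed and another when they are hidden. The two guarantees have different exponents. The first algorithm also does better in their experiments, which they attribute to its access to the variances.

The stationary theory suggests that this access should not matter. With hidden variances, Zhao et al. (2023) attain regret $\tilde O(d\sqrt V+d)$. He and Gu (2025) prove a matching lower bound for *every* variance sequence with $V\gtrsim d^2$, even when the sequence is announced in advance. This leads to the following question:

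> *Under drift, can hiding the variances make a given collection of noise levels harder, and by how much?*

It can, by a polynomial factor. For example, let $d=2$ and $B=1$. Give $K^{3/4}$ rounds noise level $1$, and the remaining rounds noise level $K^{-1/4}$. With observed levels the minimax regret is $\tilde\Theta(\sqrt K)$. With hidden levels it is also $\tilde\Theta(\sqrt K)$ if either source of noise is switched off. With both sources present and hidden, it is $\tilde\Theta(K^{7/12})$.

Our contributions are as follows.

- For hidden variances and bounded noise, we characterize the minimax regret for every collection of noise levels (Corollary 4.5). The lower bound makes the skewed tails of rounds with different variances cancel, so that only the largest outliers carry information.
- For hidden variances and symmetric noise, we determine the minimax regret in all parameters, up to logarithms. It agrees with the regret under observed variances (Theorem 5.1).
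- We show that the worst-case ratio between the hidden and observed problems is $\tilde\Theta((dK/B)^{1/12})$ when $K\ge d^3B$ (Theorem 5.2).

The results are information-theoretic. Our policies come from minimax duality, and we make no claim of computational efficiency.

| Result | Variances | Regret, up to logarithms | Tightness |
|---|---|---|---|
| Wang et al. (2024) | observed | $d^{7/8}(BV)^{1/4}K^{1/2}+d^{5/6}B^{1/3}K^{2/3}$ | upper bound |
| Wang et al. (2024) | hidden | $d^{4/5}B^{1/5}(VK)^{2/5}+d^{2/3}B^{1/3}K^{2/3}$ | upper bound |
| Hu et al. (2026) | not used | $d\sqrt K+d^{5/6}B^{1/3}K^{2/3}$ | in $B,K$, for unit noise |
| Zhang (2026), $d$ fixed arms | hidden | $(dBVK)^{1/3}+\sqrt{dBK}$ | worst case given $V$ |
| **Theorems 4.3, 4.4** | hidden | $U(s)+d^{3/4}\sqrt{BK}$ | every $s$ for fixed $d$; also in $d$ if $U(s)\ge2d\sqrt{BK}$ |
| **Theorem 5.1** | hidden, symmetric noise | $S(s)+\sqrt{dBK}$ | every $s$, all parameters |

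*Table 1. Dynamic regret bounds. The quantities $U(s)$ and $S(s)$ are defined in (1) and (2).*

**Notation.** Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log K$. We write $\mathrm{clip}_c$ for projection onto $[-c,c]$. Throughout,
$$L=\lfloor\log_2K\rfloor+1,\qquad \ell=\sqrt{12\ln K},\qquad \mathcal G=\{2^{-j}:0\le j<L\}.$$
The smallest element $g_0$ of $\mathcal G$ lies in $[1/K,2/K)$.

## 2 Related Work

### 2.1 Non-stationary Bandits

Variation budgets were studied by Besbes et al. (2014) for multi-armed bandits and by Cheung et al. (2019) for linear bandits. Hu et al. (2026) obtain the optimal exponents of $B$ and $K$ with changing arm sets. Wei et al. (2016) introduced the total variance into the multi-armed problem and identified the noise-free cost $\sqrt{BK}$. Zhang (2026) settles that problem for all pairs of budgets. These variance-dependent results, like those of Wang et al. (2024), take the worst case over all noise levels with a given total variance.

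Our upper bounds follow the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016), combined with minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). Measuring information about a coarsened target is an idea of Dong and Van Roy (2018), which Min and Russo (2023) use under drift. We use Gaussian blurs of the parameter at all scales at once. Our control of their entropy is a variant of the Wasserstein continuity of Polyanskiy and Wu (2016), and is related to the Gaussian comparators of Zhang et al. (2025).

### 2.2 Learning with Heteroscedastic Noise

Stationary linear bandits are treated by Zhou and Gu (2022) with observed variances and by Zhao et al. (2023) with hidden ones. Jia et al. (2024) examine the role of variance information for general function classes. Zhao et al. (2026) go beyond total variance for simple regret with a fixed arm set.

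In mean estimation, unknown variances can be costly even for Gaussian samples (Chierichetti et al., 2014; Compton and Valiant, 2024), and Devroye et al. (2023) exploit symmetry to adapt to them. The obstacle there is finding a few very accurate samples. Our separation has a different cause, since it vanishes for symmetric noise. It is closer to the observation of Dang et al. (2023) that asymmetric tails limit mean estimation for a single distribution.

## 3 Problem Setting

Fix $d\ge2$, $B\ge1$ and $K\ge dB$. A *profile* is a list $s=(s_1,\dots,s_K)$ with $1\ge s_1\ge\dots\ge s_K\ge0$. Its total variance is $V=\sum_ks_k^2$.

An environment fixes a rearrangement $\sigma_1,\dots,\sigma_K$ of $s$ and parameters $\theta_1,\dots,\theta_K\in\mathbb B$ with $\sum_{k<K}\|\theta_{k+1}-\theta_k\|\le B$. In round $k$ it shows a nonempty compact arm set $\mathcal D_k\subseteq\mathbb B$. The learner picks $a_k\in\mathcal D_k$ and receives $r_k=\langle a_k,\theta_k\rangle+\epsilon_k$. With $\mathcal F_k$ denoting the history up to and including $a_k$, we require
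$$|\epsilon_k|\le2,\qquad\mathbb E[\epsilon_k\mid\mathcal F_k]=0,\qquad\mathbb E[\epsilon_k^2\mid\mathcal F_k]\le\sigma_k^2.$$
Arm sets and noise laws may depend on the past, and the noise law may depend on the arm. The level $\sigma_k$ is a bound that holds for all arms of round $k$, as in the lower bound of He and Gu (2025) and in Zhang (2026).

The learner knows $d,K,B$ and $s$, but not the rearrangement. Its dynamic regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{a\in\mathcal D_k}\langle a,\theta_k\rangle-\langle a_k,\theta_k\rangle\Big).$$
We compare three minimax values of $\mathbb E\,\mathrm{Regret}(K)$ over randomized policies:

- $\mathcal R_{\rm hid}(s)$: the levels $\sigma_k$ are never revealed.
- $\mathcal R_{\rm sym}(s)$: they are never revealed, and each $\epsilon_k$ is symmetric given $\mathcal F_k$.
- $\mathcal R_{\rm obs}(s)$: $\sigma_k$ is revealed with $r_k$, and symmetry is not assumed.

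## 4 Non-stationary Linear Bandits with Hidden Variances

Define $f_\tau(x)=\min\{\tau,x^2/\tau\}$, $F(\tau)=\sum_kf_\tau(s_k)$, and
$$U(s)=\inf_{0<\tau\le1}\Big\{\sqrt d\,F(\tau)+d^{3/4}\sqrt{BV/\tau}\Big\}.\tag{1}$$
Clipping residuals at $\tau$ suppresses the noisy rounds without identifying them, but creates a bias of order $f_\tau(\sigma_k)$. The first term of (1) pays for this bias. The second pays for detecting errors larger than $\tau$ from unclipped rewards.

### 4.1 Upper Bound

We analyze the following Bayesian policy for an arbitrary prior, and then remove the prior by duality. Rounding serves only to make the set of policies finite.

> **Algorithm 1: Rounded Thompson Sampling**
>
> **Require:** a finitely supported prior on environments, and a map from $\mathbb B$ to a finite subset of $\mathbb B$ that moves each point by at most $1/(2K)$.
>
> For $k=1,\dots,K$:
> 1. Let $\tilde{\mathcal D}_k$ be the image of $\mathcal D_k$, and let $\mathcal H_{k-1}=(\tilde{\mathcal D}_t,\tilde a_t,o_t)_{t<k}$.
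> 2. Draw a sample from the law of $\theta_k$ given $(\mathcal H_{k-1},\tilde{\mathcal D}_k)$. Let $\tilde a_k$ be its best arm in $\tilde{\mathcal D}_k$, with fixed tie-breaking.
> 3. Play a preimage of $\tilde a_k$ in $\mathcal D_k$, chosen by a fixed rule. Round the reward to the nearest multiple $y_k$ of $1/K$.
> 4. Record $o_k=y_k$, or $o_k=(y_k,\sigma_k)$ if the levels are observed.

For $g\in\mathcal G$, let $Z_{k,g}=\theta_k+(g/\ell)\xi_{k,g}$, where the $\xi_{k,g}$ are standard Gaussian vectors independent of everything else. Put
$$I_{k,g}=I(Z_{k,g};o_k\mid\mathcal H_{k-1},\tilde{\mathcal D}_k,\tilde a_k).$$
The first lemma limits the information that drift can create at each scale.

**Lemma 4.1.** For each $g\in\mathcal G$, we have $\sum_kI_{k,g}=\tilde O\big(B\min\{\sqrt d/g,\,1/g^2\}\big)$.

*Proof.* See Appendix A.

The second lemma charges the regret of one round to this information. Let $\rho_k$ be the Bayesian regret of $\tilde a_k$ within $\tilde{\mathcal D}_k$.

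**Lemma 4.2.** For all $N>0$ and $\tau\in(0,1]$,
$$\rho_k\lesssim L\sum_{g\in\mathcal G}\frac{Ng}{\sqrt d}I_{k,g}+L^2\,\mathbb E\Big[\sqrt d\,f_\tau(\sigma_k)+\frac{d^{3/2}}N\Big(1+\frac{\sigma_k^2}\tau\Big)+\frac{\sqrt d}K\Big].$$

*Proof.* See Appendix B.

**Theorem 4.3.** For every profile, $\mathcal R_{\rm hid}(s)=\tilde O\big(U(s)+d^{3/4}\sqrt{BK}\big)$.

*Proof.* See Appendix C.

### 4.2 Lower Bound

**Theorem 4.4.** For every profile, all three minimax values are $\Omega(\sqrt{dBK})$. If $U(s)\ge2d\sqrt{BV}$, then also
$$\mathcal R_{\rm hid}(s)=\Omega\big(U(s)/\log^{3/2}K\big).$$

*Proof.* See Appendix D.

In the construction, each round has a random hidden level. A round with small variance can express its mean only through small rewards. We let rounds with larger variance cancel that signal and carry it to the next scale, where it is cancelled again. The function $F(\tau)$ measures how much signal can pass through scale $\tau$. If there is no bottleneck, the whole signal ends up in rare rewards of size one.

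Since $V\le K$, the two theorems give the following characterization.

**Corollary 4.5.** If $U(s)\ge2d\sqrt{BK}$, then $\mathcal R_{\rm hid}(s)=\tilde\Theta(U(s))$. For all other profiles, Theorem 4.3 is tight within a factor $\tilde O(\sqrt d)$. In particular, for fixed $d$ and every profile,
$$\mathcal R_{\rm hid}(s)=\tilde\Theta\Big(\sqrt{BK}+\inf_{0<\tau\le1}\big\{F(\tau)+\sqrt{BV/\tau}\big\}\Big).$$

**Remark 4.6.** Using $F(\tau)\le K\tau$ and $\tau^3=\sqrt dBV/K^2\le1$ gives
$$U(s)\le2(d^2BVK)^{1/3}.$$
Thus Theorem 4.3 is never worse, up to logarithms, than the hidden-variance bound of Wang et al. (2024). At $V=K$ it improves the factor $d^{5/6}$ of Hu et al. (2026) to $d^{2/3}$. Those papers give explicit algorithms, however, and the analysis of Wang et al. charges only the variances of the arms actually played.

## 5 The Price of Hiding the Variances

### 5.1 Symmetric Noise

Clipping symmetric noise around its centre creates no bias. The relevant quantity is then
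$$S(s)=\inf_{N>0}\Big\{NB+\sum_k\min\{1,ds_k/\sqrt N\}\Big\}\le2B^{1/3}\Big(d\sum_ks_k\Big)^{2/3}.\tag{2}$$
The proof for symmetric noise also gives the observed-variance benchmark that we need for comparison.

**Theorem 5.1.** For every profile, $\mathcal R_{\rm sym}(s)=\tilde\Theta\big(S(s)+\sqrt{dBK}\big)$. The same holds for $\mathcal R_{\rm obs}(s)$.

*Proof.* See Appendix E.

### 5.2 General Noise

**Theorem 5.2.** If $K\ge d^3B$, then
$$\sup_s\frac{\mathcal R_{\rm hid}(s)}{\mathcal R_{\rm obs}(s)}=\tilde\Theta\big((dK/B)^{1/12}\big).$$
This order is attained by $s_k=\min\{1,n/k\}$ with $n=(BK^3/d)^{1/4}$.

*Proof.* See Appendix F.

**Remark 5.3.** In the example of Section 1, both $V$ and $\sum_ks_k$ are of order $K^{3/4}$, so $S(s)\lesssim\sqrt K$. We have $F(\tau)=K\tau$ for $\tau\le K^{-1/4}$. For larger $\tau$,
$$F(\tau)\ge\max\{K^{3/4}\tau,K^{1/2}/\tau\}\ge K^{5/8}.$$
Hence $U(s)$ is of order $K^{7/12}$. If the small levels are set to zero, the choice $\tau=K^{-1/4}$ gives $U\lesssim\sqrt K$, although the order of $V$ is unchanged. If the large levels are set to zero, Remark 4.6 gives $U\lesssim\sqrt K$.

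## 6 Conclusion and Future Work

Under drift, observing the variances can be worth a factor $(dK/B)^{1/12}$, and for $K\ge d^3B$ it is never worth more, up to logarithms. Both drift and skewness are needed for this effect. Three questions remain open: attaining $U(s)$ in polynomial time, adapting to an unknown budget and profile, and finding the exact power of $d$ when $U(s)<2d\sqrt{BK}$.

## Appendix A. Proof of Lemma 4.1

Put $b=g/\ell\le1$, let $\xi$ be standard Gaussian, and let $\varphi$ be the density of $b\xi$. For a law $\nu$ on $\mathbb B$, let $\mathrm{Ent}(\nu)$ be the differential entropy of $\nu*\varphi$. We claim that for any coupling of $\theta\sim\nu$ and $\theta^+\sim\nu^+$,
$$\mathrm{Ent}(\nu^+)-\mathrm{Ent}(\nu)\le\Lambda\,\mathbb E\|\theta^+-\theta\|+\frac2K,\qquad\Lambda\lesssim\min\Big\{\frac1{b^2},\frac{\sqrt{d\ln(3K/b)}}b\Big\}.\tag{3}$$

Let $\nu_0$ be uniform on a $b$-net of $\mathbb B$ with at most $(3/b)^d$ points. Set
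$$\pi=(1-1/K)\nu+\nu_0/K,\qquad q=\pi*\varphi,\qquad\Psi(x)=-\mathbb E\ln q(x+b\xi).$$
Gibbs' inequality gives $\mathrm{Ent}(\nu^+)\le\mathbb E\Psi(\theta^+)$. Since $q\ge(1-1/K)\,\nu*\varphi$, we also have $\mathbb E\Psi(\theta)\le\mathrm{Ent}(\nu)+2/K$. It therefore suffices to bound $\|\nabla\Psi\|$ on $\mathbb B$.

Let $W\sim\pi$, and write $\mathbb E_z$ for expectation given $W+b\xi=z$. Then $\nabla\ln q(z)=(\mathbb E_zW-z)/b^2$. Since $\mathbb E_zW\in\mathbb B$ and $\mathbb E\xi=0$, this gives $\|\nabla\Psi(x)\|\le2/b^2$.

Next, as in Jiang and Zhang (2009), Jensen's inequality gives
$$\frac{b^2}2\|\nabla\ln q(z)\|^2\le\ln\mathbb E_ze^{\|W-z\|^2/(2b^2)}=\ln\frac{\varphi(0)}{q(z)}.$$
Keeping in $q$ only the net point nearest to $x$, we obtain
$$\mathbb E\ln\frac{\varphi(0)}{q(x+b\xi)}\le\ln K+d\ln(3/b)+\frac{d+1}2.$$
These two displays give the second bound on $\|\nabla\Psi\|$, and (3) follows.

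Let $E_k^-$ and $E_k^+$ be the expectations of $\mathrm{Ent}$ at the laws of $\theta_k$ given $\mathcal H_{k-1}$ and given $\mathcal H_k$. The chain rule gives $I_{k,g}\le E_k^--E_k^+$. Applying (3) conditionally on $\mathcal H_k$ gives
$$E_{k+1}^--E_k^+\le\Lambda\,\mathbb E\|\theta_{k+1}-\theta_k\|+2/K.$$
Also, $E_1^-\le\mathrm{Ent}(\delta_0)+\Lambda+2/K$ by (3), and $E_K^+\ge\mathrm{Ent}(\delta_0)$ because conditioning reduces entropy. Summing yields $\sum_kI_{k,g}\le\Lambda(B+1)+2$. ∎

## Appendix B. Proof of Lemma 4.2

### B.1 Three posterior samples

Condition on $(\mathcal H_{k-1},\tilde{\mathcal D}_k)$ and drop the index $k$. We average over this conditioning at the end. Call the environment, together with the unrounded history up to $\mathcal D_k$, the *state*. The selected arm is independent of the state. Selecting $a$ produces
$$y=\langle a,\theta\rangle+\epsilon+\zeta,\qquad|\zeta|\le1/K,$$
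where, given the state, $\epsilon$ has mean zero and variance at most $\sigma^2$.

Take three independent copies of $(\theta,(Z_g)_g)$, marked by zero, one and two primes. Let $A$ and $a$ be the best arms in $\tilde{\mathcal D}$ for $\theta$ and $\theta''$. Put $X=\theta-\theta'$ and $D=|\langle a,X\rangle|\le2$. The selected arm has the law of $A$, so
$$\rho=\mathbb E\langle A,X\rangle.$$

For a scale $g$, let $P$ and $P'$ be the laws of the state and the outcome of arm $a$, given that the blurred parameter equals $Z_g$ and $Z_g'$ respectively. Let $h_g$ be the squared Hellinger distance between the two induced laws of $o$. Write $\mathbb E_0,\mathbb P_0$ for conditioning on the singly primed copy, and put $\bar h_g=\mathbb E_0h_g$. Lemma G.1 gives
$$\mathbb E\bar h_g\le2I_g.\tag{4}$$

Let $\mathcal E$ be the event that, for every $g\in\mathcal G$,
$$\langle a,\theta-Z_g\rangle^2\le g^2,\qquad\mathbb E[\langle a,\theta-Z_g\rangle^2\mid a,Z_g]\le g^2,$$
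and that the same holds for $(\theta',Z_g')$. Given $a$, the variable $Y=\ell\langle a,\theta-Z_g\rangle/g$ is centred Gaussian with variance at most one, so $\mathbb Ee^{Y^2/4}\le\sqrt2$. By the inequalities of Markov and Jensen,
$$\mathbb P(\mathcal E^c)\le4\sqrt2Le^{-\ell^2/4}\le6/K^2.$$

If $D>16g_0$, there is a scale $g\in\mathcal G$ with $16g<D\le32g$. Call it *active*, and put $z=\langle a,Z_g\rangle$ and $z'=\langle a,Z_g'\rangle$. On $\mathcal E$, at the active scale,
$$14g\le|z-z'|\le34g,\qquad y=z+e+\epsilon\ \text{ under }P,\qquad y=z'+e+\epsilon\ \text{ under }P',\tag{5}$$
where in each case the remainder $e$ has $L^2$ norm at most $g+1/K\le2g$.

### B.2 Two tests

Define
$$v_g'=\mathbb E_{P'}\sigma^2,\qquad\phi_g=\mathbb E_Pf_\tau(\sigma),\qquad\phi_g'=\mathbb E_{P'}f_\tau(\sigma).$$
None of these depends on $a$. In this subsection we work on $\mathcal E$, at the active scale.

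**The unclipped test.** Take $T=y-z'$, so that $|T|\le6$. By (5), its means under $P$ and $P'$ differ by at least $10g$, and $\|T\|_{L^2(P')}\le2g+(v_g')^{1/2}$. Lemma G.1(ii) gives
$$10g\le2\sqrt{h_g}\,\big(2g+(v_g')^{1/2}\big)+6h_g.$$
Since $g\le1$ and $D\le32g$, it follows that
$$D^2\lesssim(g+v_g')h_g.\tag{6}$$

**The clipped test.** Suppose that $g\le\tau/68$ and $\phi_g,\phi_g'\le g$. For any constant $|x|\le\tau/2$, given the state,
$$|\mathbb E\,\mathrm{clip}_\tau(x+\epsilon)-x|\le\min\big\{2\tau,\ \mathbb E|\epsilon|\mathbf 1\{|\epsilon|>\tau/2\}\big\}\le2f_\tau(\sigma).$$
Take $T=\mathrm{clip}_\tau(y-z')$. Clipping is 1-Lipschitz and $|z-z'|\le\tau/2$, so (5) gives
$$|\mathbb E_PT-(z-z')|\le4g,\qquad|\mathbb E_{P'}T|\le4g.$$
Moreover, $|T|\le1$ and $\|T\|_{L^2(P')}\le2g+(\tau\phi_g')^{1/2}\le3\sqrt g$. Lemma G.1(ii) gives $6g\le6\sqrt{gh_g}+h_g$. Hence $h_g\ge g/2$, and
$$D^2\lesssim gh_g.\tag{7}$$

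### B.3 Combining the scales

Let $\Phi$ be the largest $g\in\mathcal G$ with $\max\{\phi_g,\phi_g'\}>g$, or $g_0$ if there is none. Then $\Phi\le g_0+\sum_g(\phi_g+\phi_g')$, so
$$\mathbb E\Phi\le2/K+2L\,\mathbb Ef_\tau(\sigma).\tag{8}$$

If $D>32\Phi$, the active scale exists and exceeds $\Phi$. On $\mathcal E$ we can then use (7) if $g\le\tau/68$, and (6) otherwise. Thus, for an absolute constant $C$, we always have
$$D^2\le(32\Phi)^2+W,\qquad W=C\sum_gg(1+v_g'/\tau)h_g+4\cdot\mathbf 1_{\mathcal E^c}.$$

To pay for the mean of $\Phi$ rather than its second moment, we decouple separately on each of its values. Define $\Phi''$ like $\Phi$, with the doubly primed copy in place of the unprimed one. For $b\in\mathcal G$, Lemma G.2 under $\mathbb P_0$ gives
$$\mathbb E_0[\mathbf 1_{\Phi=b}\langle A,X\rangle]\le\sqrt{d\,\mathbb E_0[\mathbf 1_{\Phi=b}\mathbf 1_{\Phi''=b}D^2]}\le32\sqrt d\,b\,\mathbb P_0(\Phi=b)+\sqrt{d\,\mathbb E_0W}.$$
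The second step uses the independence of $\Phi$ and $\Phi''$ under $\mathbb P_0$. Summing over $b$, and noting that $v_g'$ is constant under $\mathbb P_0$,
$$\mathbb E_0\langle A,X\rangle\lesssim\sqrt d\,\mathbb E_0\Phi+L\sqrt{d\,\mathbb P_0(\mathcal E^c)}+L\sum_g\sqrt{dg(1+v_g'/\tau)\bar h_g}.$$
By the AM–GM inequality, each term of the last sum is at most
$$\frac{Ng}{\sqrt d}\bar h_g+\frac{d^{3/2}}N(1+v_g'/\tau).$$
Take expectations, and use (4), (8), $\mathbb P(\mathcal E^c)\le6/K^2$ and $\mathbb Ev_g'=\mathbb E\sigma^2$. ∎

## Appendix C. Proof of Theorem 4.3

Rounding the arms changes the total regret by at most $1$. Every environment satisfies $\sum_kf_\tau(\sigma_k)=F(\tau)$ and $\sum_k\sigma_k^2=V$. By Lemmas 4.1 and 4.2, the Bayesian regret of Algorithm 1 is therefore
$$\tilde O\Big(NB+\sqrt dF(\tau)+\frac{d^{3/2}(K+V/\tau)}N+\sqrt d\Big).$$
Optimizing $N$ and then $\tau$ gives a bound $R=\tilde O(U(s)+d^{3/4}\sqrt{BK})$ that does not depend on the prior.

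Let $\Pi$ be the finite set of deterministic policies that use only the rounded record. Associate with each environment its vector of expected regrets in $\mathbb R^\Pi$. Algorithm 1 is a mixture of members of $\Pi$. Hence every convex combination of these vectors has a coordinate at most $R$, and their convex hull misses the open convex set $(R,\infty)^\Pi$.

A hyperplane separating the two sets has a nonzero, nonnegative normal vector. After normalization, this vector is a distribution on $\Pi$ whose expected regret is at most $R$ in every environment. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 The noise-free term

This is the usual monitoring argument (Wei et al., 2016; Zhang, 2026), included for completeness. Use the arms $e_1,\dots,e_d$, zero noise, and $\sigma_k=s_k$. Form $\lfloor B\rfloor$ blocks of length $T=\lfloor K/\lfloor B\rfloor\rfloor\ge d$. Each contains $q=\lfloor T/w\rfloor\ge\frac14\sqrt{T/d}$ disjoint windows of length $w=\lceil\sqrt{dT}\rceil$.

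The default parameter is $e_1/4$. Independently in each block, with probability $1/2$, choose a uniform pair of an arm $j\ge2$ and a window, and add $e_j/2$ to the parameter during that window. The total variation is at most $B$.

Fix the learner's randomness and the earlier blocks, and consider its run on an unmodified block. If this run visits at least half of the $(d-1)q$ pairs, it has regret at least $(d-1)q/8$, and it occurs with probability at least $1/2$. Otherwise, with probability at least $1/4$, a modification occurs and is missed entirely, at a cost of at least $w/4$. Each block therefore costs $\Omega(\sqrt{dT})$, for a total of $\Omega(\sqrt{dBK})$.

### D.2 A block experiment

Fix $m\in[K]$ and $\Delta\in(0,1/2]$, and put $\gamma=\Delta/\sqrt d$. Let $\pi$ be $\mathcal N(0,\gamma^2I)$ conditioned on $\|\theta\|\le2\Delta$. Split the first $m$ rounds into at most $M=\lceil B/(4\Delta)\rceil$ blocks of length at most $\lceil m/M\rceil$. Each block has arm set $\mathbb B$ and an independent parameter drawn from $\pi$.

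After round $m$, the parameter is frozen, the arm set is $\{0\}$, and there is no noise. The total variation is at most $4\Delta(M-1)\le B$.

**Lemma D.1.** Suppose that each round's feedback has mutual information at most $\kappa$ with the current parameter, given the learner's past and its arm. If $m\Delta\kappa\le dB/512$, then every event $\mathcal V$ of probability at least $63/64$ satisfies
$$\mathbb E[\mathrm{Regret}(K)\mathbf 1_{\mathcal V}]\ge m\Delta/16.$$

*Proof.* At most $m/M\le4m\Delta/B$ rounds of a block precede round $k$, so $I(\theta_k;a_k)\le d/128$. The law $\pi$ is centred. By Lemma G.3 and the Donsker–Varadhan inequality, as in Russo and Zou (2016), every $\lambda>0$ satisfies
$$\lambda\,\mathbb E\langle a_k,\theta_k\rangle\le d/128+\lambda^2\gamma^2/2.$$
Hence $\mathbb E\langle a_k,\theta_k\rangle\le\Delta/8$.

A standard Gaussian vector satisfies $\mathbb E\|\xi\|\ge\sqrt{2d/\pi}$ and $\mathbb E\|\xi\|\mathbf 1\{\|\xi\|>2\sqrt d\}\le\sqrt d/2$. Thus $\mathbb E\|\theta_k\|\ge\Delta/4$, and the expected regret is at least $m\Delta/8$. The regret never exceeds $4m\Delta$, so removing $\mathcal V^c$ loses at most $m\Delta/16$. ∎

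### D.3 Selecting the noise levels

Write $U=U(s)$. By D.1 we may assume $U\ge120\sqrt d$, which forces $V>0$. Put
$$\Gamma=\frac U{2\sqrt d}\ge60,\qquad t_*=\frac{4d^{3/2}BV}{U^2}\le\frac1{\sqrt d}.$$
For $t\in[t_*,1]$, the second term of (1) is at most $U/2$, so $F(t)\ge\Gamma$. Let
$$t_0=\inf\{t\in(0,1]:F\ge\Gamma\text{ on }[t,1]\}.$$
Since $F$ is continuous and $F(t)\le Kt$, we have $1/K\le t_0\le t_*$ and $F(t_0)=\Gamma$.

Let $n=\#\{i:s_i\ge t_0\}$ and $V_0=\sum_{i>n}s_i^2$. Just to the left of $t_0$, we have $F(t)=nt+V_0/t$. There are points arbitrarily close on that side with $F<\Gamma$, so the left derivative $n-V_0/t_0^2$ is nonnegative. Consequently,
$$V_0/t_0\le\Gamma/2\le nt_0\le\Gamma,\tag{9}$$
and in particular $n\ge30$.

Set $J=\lceil\log_2(1/t_0)\rceil\le L$. For $0\le j\le J$, define
$$t_j=\min\{2^jt_0,1\},\qquad v_j=\frac1n\sum_{i\le n}\min\{s_i^2,t_j^2\}.$$
By (9) and $F(t_j)\ge\Gamma$, we have $nv_j/t_j=F(t_j)-V_0/t_j\ge F(t_j)/2$. Since $F(1)=V$, this yields
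$$v_j\ge t_0t_j/2,\qquad v_J\ge V/(2n).\tag{10}$$

### D.4 Noise laws whose tails cancel

For $i\in[n]$, put
$$w_{ij}=\frac{\min\{s_i^2,t_j^2\}}{v_j},\qquad c_{ij}=w_{ij}-w_{i,j+1}\quad(j<J),\qquad\beta=\frac{t_0}{16L}.$$
Then $w_{i0}=1$, $\frac1n\sum_iw_{ij}=1$ and $\sum_ic_{ij}=0$. By (10), $\beta w_{ij}\le f_{t_j}(s_i)/(8L)$, and therefore
$$\beta|c_{ij}|\le\frac{\min\{2t_j,s_i^2/t_j\}}{8L},\qquad\beta w_{iJ}\le\frac{s_i^2}8.\tag{11}$$

For $|u|\le\beta$, define a law $Q_{i,u}$ on $[-1,1]$ by
$$Q_{i,u}(\pm t_j)=\frac{\beta|c_{ij}|\pm uc_{ij}}{2t_j}\quad(j<J),\qquad Q_{i,u}(\pm1)=\frac{s_i^2}4\pm\frac{uw_{iJ}}2,$$
with the remaining mass at $0$. By (11), the listed masses are nonnegative and sum to at most $1/4+1/2$. The second moment is at most $s_i^2/8+s_i^2/2\le s_i^2$. The mean telescopes to
$$u\sum_{j<J}c_{ij}+uw_{iJ}=uw_{i0}=u.$$

Now consider the mixture $\bar Q_u=\frac1n\sum_iQ_{i,u}$. Since $\sum_ic_{ij}=0$, only its masses at $\pm1$ depend on $u$, and these equal $v_J/4\pm u/2$. By (10),
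$$\mathrm{KL}(\bar Q_u\|\bar Q_0)\le\chi^2(\bar Q_u\|\bar Q_0)=\frac{2u^2}{v_J}\le\frac{4n\beta^2}V.\tag{12}$$

### D.5 The hard environments

Run the block experiment with
$$m=\lfloor n/30\rfloor,\qquad\gamma=\beta/\ell,\qquad\Delta=\sqrt d\,\beta/\ell\le1/16.$$
Draw hidden indices $i_1,\dots,i_m$ independently and uniformly from $[n]$.

We first define an idealized feedback process. Let $\hat\theta_k$ be the posterior mean of the current parameter, and put $u_k(\theta)=\langle a_k,\theta-\hat\theta_k\rangle$.

- If $|u_k(\theta_k)|\le\beta$, return $\langle a_k,\hat\theta_k\rangle+x_k$, where $x_k\sim Q_{i_k,u_k(\theta_k)}$.
- Otherwise return a symbol $\bot$, now and for the rest of the block. The learner may treat it as a zero reward.

Before $\bot$ appears in a block, the posterior density is proportional to
$$\pi(\theta)\prod_t\mathbf 1\{|u_t(\theta)|\le\beta\}\,\bar Q_{u_t(\theta)}(x_t),$$
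where $t$ runs over the earlier rounds of the block. This defines $\hat\theta_k$ recursively from the arms and rewards, without reference to the policy.

Each factor is a nonnegative affine function restricted to a slab, and is therefore log-concave. By Lemma G.3, the conditional probability that $\bot$ first appears in a given round is at most $p=2e^{-\ell^2/2}=2K^{-6}$.

Mutual information is at most the average divergence from any fixed reference law. Take the reference $(1-p)\bar Q_0+p\delta_\bot$. By (12) and $K\ge30$, each round carries at most
$$\frac{4n\beta^2}V+\ln\frac1{1-p}+p\ln\frac1p\le\frac{4n\beta^2}V+\frac1K=:\kappa$$
nats. Using (9), $t_0\le t_*$ and $\sqrt d\,\Gamma^2t_*/V=dB$, we get
$$m\Delta\kappa\le\frac{\sqrt d\,(nt_0)^2t_0}{30720\,V}+\frac1{480}\le\frac{dB}{30720}+\frac{dB}{960}\le\frac{dB}{512}.$$

It remains to turn this process into admissible environments. Call $(i_k)$ *feasible* if $\#\{k:i_k\le i\}\le i$ for every $i$. Feasibility fails with probability at most
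$$\sum_{i\ge1}\binom m{i+1}(i/n)^{i+1}\le\sum_{i\ge1}(e/30)^{i+1}<0.01.$$
For a feasible sequence, the $j$-th smallest index is at least $j$. Assign level $s_j$ to that round, and assign the unused levels to the rounds after $m$. This is a rearrangement of $s$ with $\sigma_k\ge s_{i_k}$ for all $k\le m$.

Given the block parameters and a feasible sequence, let the environment follow the idealized process until the first $\bot$ would occur, and use zero noise from that round on. The switch is determined by the past and the current arm. Before it, the noise $x_k-u_k(\theta_k)$ has conditional mean zero, variance at most $\sigma_k^2$, and absolute value at most $2$. The environment is therefore admissible.

Let $\mathcal V$ be the event that the sequence is feasible and $\bot$ never appears. It has probability at least $0.99-Kp\ge63/64$, and on it the real and idealized runs coincide. By Lemma D.1 and (9), every policy faces an admissible environment with expected regret at least
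$$\frac{m\Delta}{16}\gtrsim\frac{\sqrt d\,nt_0}{L\ell}\gtrsim\frac U{L\ell}.\qquad∎$$

## Appendix E. Proof of Theorem 5.1

### E.1 Upper bounds

Keep the notation of B.1, and let $\mu_g'$ be a median of $\sigma$ under $P'$. We show that in both models, on $\mathcal E$ and at the active scale,
$$g^2\lesssim(\mu_g'^2+g^2)h_g.\tag{13}$$

**Symmetric noise.** Put $c=2\mu_g'+|z-z'|$ and $T=\mathrm{clip}_c(y-z)$. Symmetry gives $\mathbb E\,\mathrm{clip}_c(\epsilon)=0$ under both laws, so $|\mathbb E_PT|\le2g$.

The difference $\mathrm{clip}_c(z'-z+\epsilon)-\mathrm{clip}_c(\epsilon)$ is zero or has the sign of $z'-z$. It equals $z'-z$ when $|\epsilon|\le2\mu_g'$. By Chebyshev's inequality, that event has $P'$-probability at least $\frac12\cdot\frac34$. Hence
$$|\mathbb E_{P'}T|\ge\tfrac38\cdot14g-2g>3g.$$
Since $|T|\le2\mu_g'+34g$, Lemma G.1(i) gives (13).

**Observed levels.** Take $T=(y-z)\mathbf 1\{\sigma\le\mu_g'\}$. By (5), $|\mathbb E_PT|\le2g$ and $|\mathbb E_{P'}T|\ge5g$. Both $L^2$ norms are at most $\mu_g'+36g$. Again Lemma G.1(i) gives (13).

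Since $D\le32g$ at the active scale, (13) implies
$$D^2\lesssim g_0^2+\mathbf 1_{\mathcal E^c}+\sum_g\big(g^2h_g+\min\{g^2,\mu_g'^2h_g\}\big).$$
Lemma G.2, applied with the sure event, and Jensen's inequality give
$$\mathbb E_0\langle A,X\rangle\lesssim\frac{\sqrt d}K+\sqrt{d\,\mathbb P_0(\mathcal E^c)}+\sum_g\Big(g\sqrt{d\bar h_g}+\min\Big\{\sqrt d\,g,\ \mu_g'\sqrt{d\bar h_g}\Big\}\Big).$$
We have $g\sqrt{d\bar h_g}\le Ng^2\bar h_g+d/N$. The minimum is at most
$$\frac{Ng}{\sqrt d}\bar h_g+\min\Big\{\sqrt d\,g,\frac{d^{3/2}\mu_g'^2}{Ng}\Big\}\le\frac{Ng}{\sqrt d}\bar h_g+\frac{d\mu_g'}{\sqrt N},$$
where the last step bounds a minimum by a geometric mean.

Because $\mathbb E_0\langle A,X\rangle\le2$, we may replace the last term by $\min\{1,d\mu_g'/\sqrt N\}$ at the cost of a constant factor. As $\mu_g'$ is a median, this is at most $2\,\mathbb E_{P'}\min\{1,d\sigma/\sqrt N\}$.

Take expectations and sum over rounds. By (4) and Lemma 4.1, the Bayesian regret is
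$$\tilde O\Big(NB+\frac{dK}N+\sum_k\min\{1,ds_k/\sqrt N\}+\sqrt d\Big)$$
for every $N>0$. Replace $N$ by $N+\sqrt{dK/B}$ and take the infimum to obtain $\tilde O(S(s)+\sqrt{dBK})$. The separation argument of Appendix C removes the prior.

### E.2 Lower bounds

The term $\sqrt{dBK}$ was proved in D.1. Suppose $S(s)>0$. Put $N=S(s)/(2B)$ and $x_k=\min\{1,ds_k/\sqrt N\}$. By (2), $\sum_kx_k\ge NB$, so some $m\in[K]$ satisfies $mx_m\ge NB/(1+\ln K)$.

Run the block experiment with
$$\Delta=\frac{NB}{8\ell m(1+\ln K)}\le\frac{x_m}{8\ell}$$
and Gaussian noise of standard deviation $s_m/\ell$. By Lemma G.3, the posterior variance of each mean reward is at most $\Delta^2/d$. The information per round is therefore at most
$$\frac{\Delta^2\ell^2}{2ds_m^2}\le\frac d{128N}=:\kappa,$$
and $m\Delta\kappa\le dB/1024$.

Now replace by zero every noise value whose magnitude exceeds $s_m$. The resulting noise is symmetric and admissible with $\sigma_k=s_k$. This order is deterministic, so revealing it tells the learner nothing. The replacement changes the run with probability at most $Ke^{-\ell^2/2}/\ell<1/64$. Lemma D.1 gives expected regret at least $m\Delta/16=\tilde\Omega(S(s))$ in both models. ∎

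## Appendix F. Proof of Theorem 5.2

Put $x=dK/B\ge d^4$.

**Upper bound.** Let $r=S(s)+\sqrt{dBK}$ and $N=r/B\ge\sqrt x\ge d^2$. Since $r>S(s)$, the objective in (2) is at most $r$ at some point, and that point is at most $N$. By monotonicity, $\sum_k\min\{1,ds_k/\sqrt N\}\le r$. As $ds_k/\sqrt N\le1$, we get
$$V\le\sum_ks_k\le\frac{r^{3/2}}{d\sqrt B}.$$
Remark 4.6 and $r\ge\sqrt{dBK}$ now give
$$U(s)\le2(dK\sqrt B)^{1/3}\sqrt r\le2rx^{1/12}.$$
Also $d^{3/4}\sqrt{BK}\le d^{1/4}r\le rx^{1/12}$. Theorems 4.3 and 5.1 bound the ratio by $\tilde O(x^{1/12})$.

**Lower bound.** Let $n=(BK^3/d)^{1/4}\in[1,K]$ and $s_k=\min\{1,n/k\}$. Then $\sum_ks_k\le n(1+\ln K)$, so (2) and Theorem 5.1 give $\mathcal R_{\rm obs}(s)=\tilde O(\sqrt{dBK})$.

Moreover, $n/2\le V\le2n$ and
$$F(\tau)\ge\tau\cdot\#\{k:s_k\ge\tau\}\ge\min\{K\tau,n/2\}.$$
By (1) and the AM–GM inequality,
$$U(s)\gtrsim\min\{(d^2BnK)^{1/3},\sqrt d\,n\}=\sqrt{dBK}\min\{x^{1/12},(x/d^2)^{1/4}\}=\sqrt{dBK}\,x^{1/12}.$$
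On the other hand,
$$d\sqrt{BV}\lesssim\sqrt{dBK}\,(d^3B/K)^{1/8}\le\sqrt{dBK}.$$
Thus Theorem 4.4 applies once $x$ exceeds an absolute constant, and the ratio is $\tilde\Omega(x^{1/12})$. For bounded $x$, it suffices that $\mathcal R_{\rm hid}\ge\mathcal R_{\rm obs}$. ∎

## Appendix G. Technical Lemmas

**Lemma G.1.** For laws $P,P'$ on a finite set, let $h=h(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. For every function $T$:

(i) $|\mathbb E_PT-\mathbb E_{P'}T|\le\sqrt h\,\big(\|T\|_{L^2(P)}+\|T\|_{L^2(P')}\big)$.

(ii) $|\mathbb E_PT-\mathbb E_{P'}T|\le2\sqrt h\,\|T\|_{L^2(P')}+h\|T\|_\infty$.

If $P_Z$ is the law of $o$ given $Z$, and $Z'$ is an independent copy of $Z$, then $\mathbb Eh(P_Z,P_{Z'})\le2I(Z;o)$.

*Proof.* With $\delta=\sqrt P-\sqrt{P'}$, write $P-P'=\delta(\sqrt P+\sqrt{P'})=2\delta\sqrt{P'}+\delta^2$ and apply Cauchy–Schwarz. For the last claim, $\mathbb Eh(P_Z,P_{Z'})$ is twice the variance of the random vector $\sqrt{P_Z}$. It is therefore at most $2\,\mathbb Eh(P_Z,\mathbb EP_Z)$, and $h\le\mathrm{KL}$. ∎

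**Lemma G.2** (cf. Russo and Van Roy, 2016). Let $A,X$ be bounded random vectors in $\mathbb R^d$ and let $G$ be an event. Let $(A'',\mathbf 1_{G''})$ be a copy of $(A,\mathbf 1_G)$ independent of $(A,X,\mathbf 1_G)$. Then
$$\mathbb E[\mathbf 1_G\langle A,X\rangle]\le\sqrt{d\,\mathbb E[\mathbf 1_G\mathbf 1_{G''}\langle A'',X\rangle^2]}.$$

*Proof.* Let $\Sigma=\mathbb E[\mathbf 1_GAA^\top]$. On $G$, the vector $A$ lies in the range of $\Sigma$ almost surely. Cauchy–Schwarz bounds the square of the left side by $\mathbb E[\mathbf 1_GA^\top\Sigma^+A]\cdot\mathbb E[\mathbf 1_GX^\top\Sigma X]$. The first factor is the rank of $\Sigma$, and the second is the expectation on the right. ∎

**Lemma G.3** (Brascamp and Lieb, 1976). Let $\theta$ have density proportional to $e^{-\|\theta\|^2/(2\gamma^2)}\psi(\theta)$ with $\psi$ log-concave. Then $\mathrm{Var}\langle a,\theta\rangle\le\gamma^2$ for every $a\in\mathbb B$. Applying this to exponential tilts gives
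$$\mathbb Ee^{\lambda\langle a,\theta-\mathbb E\theta\rangle}\le e^{\lambda^2\gamma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

## References

- Besbes, Gur and Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS.
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Bubeck, Dekel, Koren and Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT.
- Cheung, Simchi-Levi and Zhu (2019). Learning to optimize under non-stationarity. AISTATS.
- Chierichetti, Dasgupta, Kumar and Lattanzi (2014). Learning entangled single-sample Gaussians. SODA.
- Compton and Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. arXiv:2312.02417.
- Dang, Lee, Song and Valiant (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.
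- Devroye, Lattanzi, Lugosi and Zhivotovskiy (2023). On mean estimation for heteroscedastic random variables. arXiv:2010.11537.
- Dong and Van Roy (2018). An information-theoretic analysis for Thompson sampling with many actions. arXiv:1805.11845.
- He and Gu (2025). Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
- Hu, Yao, Zhang and Zhou (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Jia, Qian, Rakhlin and Wei (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
- Jiang and Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Lattimore and Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. COLT.
- Min and Russo (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
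- Polyanskiy and Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR* 17.
- Russo and Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
- Wang, Xie, Chen, Lui and Zhou (2024). Variance-dependent regret bounds for non-stationary linear bandits. arXiv:2403.10732; AISTATS 2025.
- Wei, Hong and Lu (2016). Tracking the best expert in non-stationary stochastic environments. NeurIPS.
- Zhang (2026). Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116.
- Zhang, Zhao and Sugiyama (2025). Non-stationary online learning for curved losses: improved dynamic regret via mixability. ICML.
- Zhao, He, Zhou, Zhang and Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT.
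- Zhao, Jin, Wang, Tan, Xu and Gu (2026). Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679.
- Zhou and Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.
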